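\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\area}{area}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}

\title{\textbf{Fixed point theorems on partial randomness\\ above the critical temperature}}
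\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki's statistical mechanical interpretation of algorithmic information theory rests on two laws for temperatures $0<T<1$. If $T$ is computable, then the partition function $Z(T)$ has compression rate $T$. If $Z(T)$ is computable, then $T$ itself has compression rate $T$. For $T>1$ the partition function diverges. We carry both laws past this point. We construct an optimal computer whose partition function continues analytically around the critical point, and for which the following holds for each of the partition function, free energy, energy, entropy, and specific heat, wherever it is defined. At real $T>1$, if either the temperature or the value is computable, then the other is random. At inverse temperature $1/T+i\tau$ with $0<\abs{\tau}<\pi/\ln2$, if either the argument or the value is computable, then the other has compression rate exactly $T$ when $1<T\le2$, and is a random point of the plane when $T>2$. Such pointwise laws depend on the computer. However, for every optimal computer whose partition function continues to all temperatures off a sufficiently short slit, the compression rate of the function $Z$ on a given interval $[T_1,T_2]\subset(1,\infty)$ is close to $T_2$. We also answer Tadaki's question on the divergence of the specific heat at computable $T>1$: it depends on the enumeration of the programs.
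\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic randomness, fixed point theorem, partial randomness, Chaitin $\Omega$ number, analytic continuation, thermodynamic quantities
\end{quotation}

\section{Introduction}

Algorithmic information theory (AIT, for short) measures the randomness of a real number by the program-size complexity of its first $n$ bits. The limit of this complexity divided by $n$ is the \textit{compression rate} of the number. Tadaki \cite{T02,T08} studied the \textit{partition function}
\[
Z(T)=\sum_{p}2^{-\abs{p}/T},
\]
where $p$ runs over the halting programs of an optimal computer. He derived from it the free energy $F(T)$, energy $E(T)$, entropy $S(T)$, and specific heat $C(T)$. At a computable temperature $T\in(0,1)$, each of these has compression rate $T$. Conversely, his \textit{fixed point theorems} \cite{T08,T09} say that if one of $Z(T)$, $F(T)$, $E(T)$, $S(T)$ is computable, then $T$ has compression rate $T$.

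At $T=1$ the partition function is Chaitin's $\Omega$, and for $T>1$ it diverges. This has been interpreted as a phase transition \cite{BS12,S19,T13}. The laws below the transition have since been sharpened \cite{CHS11,T19}, but we know of no published result on the randomness of these quantities above it. Indeed, there seems to be no room for the identity of temperature and compression rate when $T>1$, since no real number has compression rate greater than $1$.

In this paper we show that the identity extends to $T>1$, once the series is continued analytically and the object being compressed has enough room. A complex number can have any compression rate up to $2$, and a function on an interval can have any rate at all.

Our first result, Theorem~\ref{main}, constructs an optimal computer for which both of Tadaki's laws hold above the transition, for all five quantities, with the rate
\[
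\min\{T,d\}.
\]
Here $d=1$ at real temperatures, and $d=2$ at non-real inverse temperatures $\beta$ with $\re\beta=1/T$ and $\abs{\im\beta}<\pi/\ln2$. In particular, the computability of a thermodynamic quantity yields fixed points of compression rate greater than $1$. For $T>d$ we obtain randomness in the full sense. No such pointwise law holds for all continuable computers (Theorem~\ref{zero}).

Our second result, Theorem~\ref{universal}, shows that the underlying identity is nevertheless forced. It applies to every optimal computer whose partition function continues off a sufficiently short slit. The compression rate of the function $Z$ on $[T_1,T_2]\subset(1,\infty)$ is then $T_2$, up to an error which tends to $0$ with the slit. Here $T_2$ may be arbitrarily large.

Our third result, Theorem~\ref{heat}, answers a question left open in \cite{T09}. For every optimal computer and every computable $T>1$, the finite approximations to $C(T)$ converge for some recursive enumerations of the programs and diverge for others.

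The main difficulty is that above the transition the quantities are no longer limits of sums of positive terms. The monotone approximations used in \cite{T08,T09} are then unavailable. We replace them by an anti-concentration estimate, Theorem~\ref{tree}, which tolerates small errors that depend arbitrarily on the past.

Several ingredients come from elsewhere. Continuation by means of a two-sided series which vanishes on an arc is classical; see Breuer and Simon \cite{BS11}, who trace its use to Agmon. The threshold $T=2$ parallels the threshold $1/\sqrt2$ for complex Bernoulli convolutions \cite{SX03}. Random translations are used to obtain the expected dimension, or absolute continuity, in \cite{JPS07}. The use of integer coefficients in Theorem~\ref{universal} is in the spirit of the P\'olya--Carlson theorem \cite{C21}.

The paper is organized as follows. Section~\ref{prelim} fixes notation, and Section~\ref{previous} recalls the known results. Section~\ref{results} states the main results and proves three general tools. Section~\ref{proofs} completes the proofs. The last section examines the sufficient conditions in the fixed point theorem.

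\section{Preliminaries}\label{prelim}

\subsection{Basic notation}

The length of a binary string $s$ is $\abs{s}$. Numbers, tuples, and rational polynomials are coded as strings when necessary. For a real $\alpha$, we write $\alpha_n$ for the first $n$ bits of the base-two expansion of $\alpha-\lfloor\alpha\rfloor$. For a complex number $z$, or a tuple of them, $z_n$ consists of the first $n$ bits of all the real and imaginary parts. For fixed $z$, from $z_n$ one can compute $n$ and a rational point within $O(2^{-n})$ of $z$. Conversely, these data determine $z_n$ up to $O(1)$ choices.

A complex number is \textit{computable} if its real and imaginary parts are. A sequence $(r_j)$ in $\N$ is \textit{left-computable} if the $r_j$ are the limits of uniformly recursive nondecreasing sequences in $\N$. For a real sequence $c=(c_j)_{j\ge0}$, we put $\norm{c}=\sum_j\abs{c_j}2^{-j}$.

\subsection{Algorithmic information theory}

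See \cite{C75,DH10} for the facts in this subsection. A \textit{computer} $V$ is a partial recursive function on binary strings with prefix-free domain. The elements of $\Dom V$ are its \textit{programs}, and $H_V(s)$ is the least length of a program with output $s$. The computer $V$ is \textit{optimal} if $H_V\le H_W+O(1)$ for every computer $W$. We fix an arbitrary optimal computer $U$ and put $H=H_U$. Then $H(s)\le\abs{s}+O(\log\abs{s})$.

By the Kraft--Chaitin theorem, for every left-computable $(r_j)$ with $\norm{r}\le1$ there is a computer with exactly $r_j$ programs of length $j$. Conversely, by the coding theorem, a computer has $O(2^{j-H(j)})$ programs of length $j$. The halting probability $\Omega=\sum_{p\in\Dom U}2^{-\abs{p}}$ satisfies
\begin{equation}\label{omega}
H(\Omega_m)\ge m-O(1).
\end{equation}
We need the following standard fact.

\begin{lemma}\label{halting}
For every computer $V$ there are $m_*\in\N$ and an algorithm which, given $\Omega_m$, lists all programs of $V$ of length at most $m-m_*$ and halts.
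\end{lemma}

\begin{proof}
Enumerate $\Dom U$ until its weight exceeds $0.\Omega_m$. All programs of $U$ of length at most $m$ have then appeared. The position of any $q$ in a fixed recursive enumeration of $\Dom V$ has complexity at most $\abs{q}+m_*$, for a constant $m_*$. If $\abs{q}\le m-m_*$, this position is therefore bounded by the largest output of $U$ seen so far.
\end{proof}

\subsection{Partial randomness}

The \textit{compression rate} of a real or complex number $z$ is $\lim_{n\to\infty}H(z_n)/n$, if the limit exists. A real number $\alpha$ is \textit{random} if $H(\alpha_n)\ge n-O(1)$. A complex number $z$ is \textit{random in the plane} if $H(z_n)\ge2n-O(1)$. These notions coincide with Martin-L\"of randomness in $\R$ and in $\R^2$, respectively.

\section{The previous results}\label{previous}

Let $V$ be an optimal computer, and let $p_1,p_2,\dotsc$ be a recursive enumeration of $\Dom V$ without repetition. Following \cite{T08}, for $T>0$ put
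\[
Z_k(T)=\sum_{i=1}^k2^{-\abs{p_i}/T},\qquad
E_k(T)=\frac1{Z_k(T)}\sum_{i=1}^k\abs{p_i}2^{-\abs{p_i}/T},
\]
and put $F_k=-T\log_2Z_k$, $S_k=(E_k-F_k)/T$, and $C_k=E_k'$. Differentiation gives
\begin{equation}\label{variance}
C_k(T)=\frac{\ln2}{T^2}\sum_{i=1}^k\bigl(\abs{p_i}-E_k(T)\bigr)^2\,\frac{2^{-\abs{p_i}/T}}{Z_k(T)}.
\end{equation}
For $T<1$, the limits as $k\to\infty$ exist and are denoted by $Z(T)$, $F(T)$, $E(T)$, $S(T)$, and $C(T)$.

\begin{theorem}[Tadaki \cite{T02,T08,T09}]\label{tadaki}\hfill
\begin{enumerate}
\item[(i)] If $T\in(0,1)$ is computable, then each of $Z(T)$, $F(T)$, $E(T)$, $S(T)$, $C(T)$ has compression rate $T$.
\item[(ii)] If $T\in(0,1)$ and one of $Z(T)$, $F(T)$, $E(T)$, $S(T)$ is computable, then $T$ has compression rate $T$.
\item[(iii)] If $T>1$, then $Z_k(T)$, $-F_k(T)$, $E_k(T)$, and $S_k(T)$ tend to $\infty$. So does $E_k(1)$.\qed
\end{enumerate}
\end{theorem}

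Whether $C_k(T)$ diverges for $T>1$ is posed as an open question in \cite[Section 3]{T09}.

\section{The main results}\label{results}

For a computer $V$, put $f_V(x)=\sum_{p\in\Dom V}x^{\abs{p}}$, so that $Z(T)=f_V(2^{-1/T})$. If $V$ is optimal, this series has radius of convergence $1/2$. By Pringsheim's theorem $x=1/2$ is a singular point, so any continuation has to go around it.

\begin{definition}
Let $0<\eta<1$, and let $\Gamma_\eta=\{e^{i\theta}/2:\abs{\theta}\le\eta\}$. A computer $V$ is \textit{$\eta$-continuable} if $f_V$ extends holomorphically to $\{\abs{x}<1\}\setminus\Gamma_\eta$.\qed
\end{definition}

For such $V$, we define the thermodynamic quantities at inverse temperature $\beta$ by
\begin{equation}\label{quantities}
\cZ(\beta)=f_V(2^{-\beta}),\quad
\cF=-\frac{\log_2\cZ}{\beta},\quad
\cE=-\frac{\cZ'}{\cZ\ln2},\quad
\cS=\beta(\cE-\cF),\quad
\cC=-\beta^2\cE'.
\end{equation}
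The function $\cZ$ is defined for $\re\beta>0$, except on short slits in the line $\re\beta=1$, and has period $2\pi i/\ln2$. The other four are defined where $\cZ\ne0$. At real $\beta$ with $\cZ(\beta)>0$ we take the real logarithm, and elsewhere any local branch.

At $\beta=1/T$ with $T<1$, the functions \eqref{quantities} equal $Z(T)$, $F(T)$, $E(T)$, $S(T)$, $C(T)$. We use the same symbols for their continued values at $T>1$. The following three theorems are the main results.

\begin{theorem}[fixed point theorem above the critical temperature]\label{main}
For every $\eta\in(0,1)$ there is an $\eta$-continuable optimal computer $V$, with $Z(T)>0$ for all $T>1$, which has the following property. Let $\cQ$ be any of the five quantities \eqref{quantities}. Let $\beta=1/T+i\tau$, with $T>1$ and $\abs{\tau}<\pi/\ln2$, be a point at which $\cQ$ is defined. Suppose that one of the two numbers $\beta$ and $\cQ(\beta)$ is computable, and let $z$ be the other.
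\begin{enumerate}
\item[(i)] If $\tau=0$, then $z$ is random.
\item[(ii)] If $\tau\ne0$ and $T\le2$, then $\lim_{n\to\infty}H(z_n)/n=T$.
\item[(iii)] If $\tau\ne0$ and $T>2$, then $z$ is random in the plane.\qed
\end{enumerate}
\end{theorem}

Since $H(\beta_n)=H((1/\beta)_n)+O(1)$, the conclusions about $\beta$ hold equally for the temperature $1/\beta$.

To state the second result, we define $H_n(Z;T_1,T_2)$ as the least $H(g)$ over all $g\in\Q[x]$ such that $\abs{Z(T)-g(2^{-1/T})}\le2^{-n}$ for all $T\in[T_1,T_2]$.

\begin{theorem}[compression rate of the partition function]\label{universal}
Let $1<T_1<T_2$ and $\ep>0$. There is $\eta>0$ such that, for every $\eta$-continuable optimal computer and all sufficiently large $n$,
\[
(T_2-\ep)n\le H_n(Z;T_1,T_2)\le(T_2+\ep)n.
\]
\end{theorem}

The third result concerns the finite sums of Section~\ref{previous}, and involves no continuation.

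\begin{theorem}[specific heat]\label{heat}
For every optimal computer and every computable $T>1$ there is $\gamma_0\in\R$ with the following property. If $\gamma\ge\gamma_0$ is computable, or if $\gamma=\infty$, then $\lim_{k\to\infty}C_k(T)=\gamma$ for some recursive enumeration of the programs.\qed
\end{theorem}

In the rest of this section we prepare the proof of Theorem~\ref{main}. We may assume that $\eta$ is rational. Put $\varphi(0)=1$, and $\varphi(j)=6(\eta j-\sin\eta j)/(\eta j)^3$ for $j\in\Z\setminus\{0\}$. Then $\varphi$ is positive and computable, and $\varphi(j)=O(j^{-2})$. Computing the Fourier coefficients of the right-hand side shows that
\begin{equation}\label{fourier}
\sum_{j\in\Z}\varphi(j)e^{ij\theta}=\Phi\cdot\max\{0,1-\abs{\theta}/\eta\}^2\qquad(\abs{\theta}\le\pi),
\end{equation}
where $\Phi=3\pi/\eta$. For a sequence $c$ with $\norm{c}<\infty$, put
\[
\tilde c_j=\sum_{n\ge0}2^{j-n}\varphi(j-n)c_n\qquad(j\in\Z).
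\]

\begin{lemma}\label{smooth}
We have $\sum_{j\in\Z}\abs{\tilde c_j}2^{-j}\le\Phi\norm{c}$. There is a holomorphic function $L_c$ on $\C\setminus\Gamma_\eta$, with $\abs{L_c}\le\Phi\norm{c}$, such that
\[
L_c(x)=\sum_{j\ge0}\tilde c_jx^j\quad(\abs{x}<1/2),\qquad
L_c(x)=-\sum_{j<0}\tilde c_jx^j\quad(\abs{x}>1/2).
\]
\end{lemma}

\begin{proof}
The inequality follows from $\sum_j\varphi(j)=\Phi$. Hence both series converge uniformly up to the circle $\abs{x}=1/2$. At $x=e^{i\theta}/2$, the sum $\sum_{j\in\Z}\tilde c_jx^j$ is the product of \eqref{fourier} and $\sum_nc_nx^n$, so it vanishes off $\Gamma_\eta$. The two formulae therefore agree on the circle off $\Gamma_\eta$, and Morera's theorem applies.
\end{proof}

The next lemma is a one-sided relative approximation, in the sense of \cite{HS11}.

\begin{lemma}\label{points}
There is a recursive sequence of maps $P_k\colon\{0,1\}^k\to(4^{-k}\Z)^2\cap[0,1)^2$, $k\ge1$, such that for every intersection $\Pi$ of four closed half-planes,
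\[
\#\{s:P_k(s)\in\Pi\}\le(1+k^{-2})\,2^k\area(\Pi\cap[0,1]^2)+O(k^3).
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
The grid has $N=16^k$ points. Half-planes cut out at most $N^2$ subsets of it, so the sets $\Pi$ cut out at most $2^{32k}$ subsets. These can be listed effectively.

Choose the values of $P_k$ independently and uniformly in the grid. For one such subset $Y$, let $X=\#\{s:P_k(s)\in Y\}$ and $\mu=2^k\#Y/N$. With $\lambda=k^{-2}/2$ we have $e^\lambda-1\le\lambda(1+k^{-2})$. Markov's inequality for $e^{\lambda X}$ thus gives
\[
\Pr\bigl[X\ge(1+k^{-2})\mu+64k^3\bigr]\le e^{-64k^3\lambda}<2^{-32k}.
\]
Some map therefore avoids all these events, and a finite search finds one. Finally, four lines meet only $O(4^k)$ cells of the grid. Hence $\#Y/N\le\area(\Pi\cap[0,1]^2)+O(4^{-k})$ when $Y$ is cut out by $\Pi$.
\end{proof}

Put $m_k=k(k+1)/2$. A string $\sigma$ of length $m_k$ is said to have \textit{level} $k$. It splits into blocks $\sigma^{(1)},\dots,\sigma^{(k)}$ of lengths $1,\dots,k$. Its prefix of level $i$ is denoted by $\sigma|i$. Given $A\ge1$, we say that a linear map $\R^2\to\R^d$ has \textit{size} $R$ if its $d$ singular values lie in $[R/A,AR]$.

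\begin{theorem}[anti-concentration]\label{tree}
Let $d\in\{1,2\}$ and $A\ge1$. There are constants $k_1$ and $A_1$ with the following property. Let $k_1\le k_0<K$, and suppose that the following three conditions hold.
\begin{enumerate}
\item[(i)] $R_{k_0+1},\dots,R_{K+1}$ are positive, and $R_{k+1}\le k^{-3}R_k$.
\item[(ii)] $\cT$ is a set of strings of levels $k_0,\dots,K$. It has exactly one string of level $k_0$, and it contains $\sigma|(k-1)$ whenever it contains a string $\sigma$ of level $k>k_0$.
\item[(iii)] $t\colon\cT\to\R^d$ is a function such that every $\sigma\in\cT$ of level $k>k_0$ satisfies
\begin{equation}\label{step}
\abs{t(\sigma)-t(\sigma|(k-1))-\Lambda_kP_k(\sigma^{(k)})}<k^{-3}R_{k+1},
\end{equation}
where $\Lambda_k$ is a linear map of size $R_k$ depending only on $\sigma|(k-2)$.
\end{enumerate}
Then, for every $y\in\R^d$, the number of $\sigma\in\cT$ of level $K$ with $\abs{t(\sigma)-y}\le R_{K+1}$ is at most
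\[
A_12^{m_K}\left(\frac{R_{K+1}}{R_{k_0+1}}\right)^{d}\;
\prod_{k=k_0+1}^K\left(1+A_1k^52^{-k}\left(\frac{R_k}{R_{k+1}}\right)^{d}\right).
\]
\end{theorem}

\begin{proof}
Implied constants depend only on $A$, and $k_1$ is taken large in terms of them. We may assume that every string in $\cT$ has an extension of level $K$ in $\cT$.

For $\Lambda$ of size $R$ and $0\le\ep\le1$, let $p_{\Lambda,\ep}$ be the density of the image under $\Lambda$ of Lebesgue measure on $[-\ep,1+\ep]^2$. Explicitly, $p_{\Lambda,\ep}(z)$ is the length ($d=1$) or the cardinality ($d=2$) of $\Lambda^{-1}(z)\cap[-\ep,1+\ep]^2$, divided by the product of the singular values. Every $\xi\in\R^d$ has a preimage of norm at most $A\abs{\xi}/R$. The following properties are therefore immediate.
\begin{enumerate}
\item[(a)] The function $p_{\Lambda,\ep}$ has integral $(1+2\ep)^2$, is $O(R^{-d})$, and is supported within $O(R)$ of $0$. For $\lambda>0$, the set $\{p_{\Lambda,\ep}\ge\lambda\}$ is a closed interval, a parallelogram, or empty.
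\item[(b)] If $\abs{\xi}\le\delta R/A$, then $p_{\Lambda,\ep}(z+\xi)\le p_{\Lambda,\ep+\delta}(z)$.
\item[(c)] If $z$ is within $\ep R/(2A)$ of $\Lambda([0,1]^2)$, then $p_{\Lambda,\ep}(z)\ge\ep(AR)^{-d}$.
\end{enumerate}

Put $\ep_k=k^{-2}$. For $\sigma\in\cT$, let $q(\sigma)$ be the proportion, among all its extensions of level $K$, of those counted in the theorem. We show by downward induction that every $\sigma\in\cT$ of level $k<K$ satisfies
\begin{equation}\label{induction}
q(\sigma)\le B_k\,p_{\Lambda_{k+1},\ep_{k+1}}(y-t(\sigma)),
\end{equation}
where $B_K=(4R_{K+1})^d$ and
\[
B_{k-1}=B_k\Bigl(1+O(k^{-2})+O\bigl(k^52^{-k}(R_k/R_{k+1})^d\bigr)\Bigr).
\]

Fix $\sigma'\in\cT$ of level $k-1$, where $k_0<k\le K$, and put $z=y-t(\sigma')$. If $k=K$, let $h$ be the uniform probability density on $[-2R_{K+1},2R_{K+1}]^d$. If $k<K$, let $h=p_{\Lambda_{k+1},2\ep_{k+1}}$. By condition (iii), $h$ depends only on $\sigma'$. By \eqref{step}, together with (b) and \eqref{induction} when $k<K$, every extension $\sigma\in\cT$ of $\sigma'$ of level $k$ satisfies $q(\sigma)\le B_k\,h(z-\Lambda_kP_k(\sigma^{(k)}))$. Hence
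\[
q(\sigma')\le B_k\Sigma,\qquad\text{where}\quad
\Sigma=2^{-k}\sum_{s\in\{0,1\}^k}h(z-\Lambda_kP_k(s)).
\]

The superlevel sets of $v\mapsto h(z-\Lambda_kv)$ are strips or parallelograms. We apply Lemma~\ref{points} to each of them and integrate over the level. This gives
\[
\Sigma\le(1+\ep_k)\int h(\xi)\,p_{\Lambda_k,0}(z-\xi)\,d\xi+O\bigl(k^32^{-k}R_{k+1}^{-d}\bigr).
\]
On the support of $h$ we have $\abs{\xi}=O(R_{k+1})$, and so $\abs{\xi}\le\ep_kR_k/(2A)$. By (a) and (b), the first term is at most $(1+O(k^{-2}))\,p_{\Lambda_k,\ep_k}(z)$. If $\Sigma\ne0$, then (c) applies to $z$, and the second term is
\[
O\bigl(k^52^{-k}(R_k/R_{k+1})^d\bigr)\,p_{\Lambda_k,\ep_k}(z).
\]
This proves \eqref{induction} for $\sigma'$.

At the string of level $k_0$, \eqref{induction} and (a) give $q=O(B_{k_0}R_{k_0+1}^{-d})$. Since $\prod_k(1+O(k^{-2}))$ converges, the result follows.
\end{proof}

\section{The proofs of the main results}\label{proofs}

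\subsection{The construction of the computer}\label{construction}

We smooth the numbers of programs of $U$ by Lemma~\ref{smooth}, and add a sparse sequence which encodes the blocks of $\Omega$ through the maps $P_k$. Above the transition, this sparse sequence will dominate the rounding errors.

Fix $\kappa\in\N$ with $3\Phi2^{-\kappa}\le2^{-10}$. For $k\ge1$, put
\[
\ell_k=2k+\lfloor k^{3/2}\rfloor,\qquad n_k=m_k+\ell_k+k+\kappa,\qquad N_k=\lfloor2^{m_k}\Omega\rfloor.
\]
Let $\Omega^{(k)}$ be the $k$th block of $\Omega$, that is, the last $k$ bits of $N_k$. Let $u_j$ be the number of programs of $U$ of length $j-\kappa$. Define sequences $b$ and $w$ in $\N$ by
\[
b_{n_k}=b_{n_k+1}=2^{\ell_k}N_k,\qquad
(w_{n_k},w_{n_k+1})=2^{\ell_k}P_k(\Omega^{(k)}),
\]
with all other terms zero. Put $c=u+b$. Then $\norm{b}$ and $\norm{w}$ are at most $2^{1-\kappa}$, and $\Phi\norm{c}\le2^{-10}$. Define
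\[
a_j=\lceil\tilde c_j\rceil+w_j\quad(j\ge3),\qquad a_0=a_1=a_2=0.
\]
Then $\norm{a}\le2^{-10}+1/4+\norm{w}\le1/2$.

We claim that $a-u$ is left-computable. For $j\ge3$ we have
\[
a_j-u_j=\lceil\tilde c_j-c_j\rceil+(b_j+w_j).
\]
Since $\Omega$ is irrational, $(N_k)$ is left-computable, and hence so is $c$. As $\varphi(0)=1$, the number $\tilde c_j-c_j$ is a combination of the $c_n$ with computable nonnegative coefficients. Since the ceiling function is left-continuous, the first summand is left-computable. The second is either zero or a recursive increasing function of some $N_k$, because the coordinates of $P_k$ lie in $[0,1)$. This proves the claim.

Put $V(0^\kappa p)=U(p)$. By the Kraft--Chaitin theorem, we can give $V$ exactly $a_j-u_j$ further programs of each length $j$, all beginning with $1$. Then $V$ is an optimal computer, and
\begin{equation}\label{decomposition}
f_V(x)=\sum_ja_jx^j=L_c(x)+\sum_{j\ge0}\theta_jx^j+\sum_{j\ge0}w_jx^j,
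\end{equation}
where $\theta_j=a_j-w_j-\tilde c_j$. We have $\abs{\theta_j}\le1$ and $\ell_k=o(n_k)$, so the last two series converge for $\abs{x}<1$. Thus $V$ is $\eta$-continuable.

Since $0<\tilde c_j\le2^{j-10}$, and $\theta_j\ge0$ for $j\ge3$, for $1/2<x<1$ we have
\[
f_V(x)\ge-2^{-10}-7\cdot2^{-10}+(1-2^{-7})/8>0.
\]
Hence $Z(T)>0$ for all $T>1$.

For a string $\sigma$ of level $k$, let $w^\sigma$ be the finitely supported sequence formed from the $k$ blocks of $\sigma$ in the way that $w$ is formed from the blocks of $\Omega$. We write $w(x)$ and $w^\sigma(x)$ for the corresponding power series.

\begin{lemma}\label{approx}
There is a partial algorithm which assigns to a string $\sigma$ of level $k$ a computable holomorphic function $g_\sigma$ on $1/2<\abs{x}<1$, real on the real axis, with the following property. For $\sigma=\Omega_{m_k}$ with $k$ large, $g_\sigma$ is defined, and
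\[
f_V(x)-w(x)-g_\sigma(x)=O\bigl(\abs{x}^{m_k}/(1-\abs{x})\bigr)
\]
uniformly in $k$ and $x$.
\end{lemma}

\begin{proof}
Put $m=m_k$. Enumerate $\Dom U$ until its weight $\omega$ exceeds $0.\sigma$. Form a sequence $c^\sigma$ from the programs found and from $\omega$, in the way that $c$ is formed from $\Dom U$ and $\Omega$. It is a recursive sequence, and the series defining $\norm{c^\sigma}$ converges effectively. Next, run the algorithm of Lemma~\ref{halting} for $V$ on $\sigma$, and let $a_j^\sigma$ be the number of listed strings of length $j$. Put
\[
g_\sigma(x)=L_{c^\sigma}(x)+\sum_{0\le j\le m-m_*}(a_j^\sigma-w_j^\sigma-\tilde c_j^{\,\sigma})x^j.
\]

Now let $\sigma=\Omega_m$ with $m\ge m_*$. Then $\omega$ and $\Omega$ have the same first $m$ bits. So $N_i-\lfloor2^{m_i}\omega\rfloor$ is zero for $i\le k$, and is at most $2^{m_i-m}$ for $i>k$. It follows that $\norm{c-c^\sigma}\le3\cdot2^{-m}$. Moreover, $a_j^\sigma=a_j$ and $w_j^\sigma=w_j$ for $j\le m-m_*$. By \eqref{decomposition} and Lemma~\ref{smooth},
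\[
f_V(x)-w(x)-g_\sigma(x)
=-\sum_{j=-\infty}^{m-m_*}(\tilde c_j-\tilde c_j^{\,\sigma})x^j+\sum_{j>m-m_*}\theta_jx^j.
\]
Since $\abs{2x}>1$, the first sum has modulus at most $\Phi\norm{c-c^\sigma}\abs{2x}^m=O(\abs{x}^m)$. The second is bounded by a geometric series.
\end{proof}

\subsection{The proof of Theorem~\ref{main}}

Fix $\cQ$ and a point $\beta_0=1/T+i\tau$ as in the theorem. Put $d=1$ if $\tau=0$, and $d=2$ otherwise, and identify $\R^d$ with $\R$ or $\C$. We first prove, with no computability assumption, that
\begin{equation}\label{pair}
H\bigl((\beta_0,\cQ(\beta_0))_n\bigr)\ge
\begin{cases}
dn-O(1)&\text{if }T>d,\\
Tn-o(n)&\text{if }T\le d.
\end{cases}
\end{equation}

\medskip\noindent\textit{Step 1: the scales.}
Put $J=(\cZ,\cZ',\cZ'')$. By \eqref{quantities}, $\cQ(\beta)=\Psi(\beta,J(\beta))$ near $\beta_0$, for a computable holomorphic function $\Psi(\beta,y_0,y_1,y_2)$. Put $\nu=0$ for $\cZ$ and $\cF$, $\nu=1$ for $\cE$ and $\cS$, and $\nu=2$ for $\cC$. Then $\Psi$ does not depend on $y_i$ for $i>\nu$, and $\partial\Psi/\partial y_\nu\ne0$.

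Choose a rational open ball $\mathcal O\subset\C^4$ containing $(\beta_0,J(\beta_0))$, such that these properties hold near its closure. If $d=1$, we also arrange that $\Psi$ is real at the real points of $\mathcal O$. Let $B$ be a small closed ball about $\beta_0$ in $\R^d$. We require that, on $B$,
\begin{itemize}
\item $(\beta,J(\beta))\in\mathcal O$ and $0<\re\beta<1$;
\item $2^{-\beta}$ is non-real, if $d=2$;
\item $d\re\beta<1$, if $T>d$.
\end{itemize}
All estimates below are uniform in $\beta\in B$.

Put $x=2^{-\beta}$ and $R_k=n_k^\nu2^{\ell_k}\abs{x}^{n_k}$. The definitions of $\ell_k$ and $n_k$ give
\begin{align}
\log_2R_k&=-m_k\re\beta+(1-\re\beta)k^{3/2}+O(k),\label{scale}\\
\log_2(R_k/R_{k+1})&=k\re\beta+O(\sqrt k).\label{ratio}
\end{align}
In particular, both $\abs{x}^{m_{k-1}}/R_{k+1}$ and $R_{k-1}R_k/R_{k+1}$ tend to $0$ faster than any power of $k$. The first of these facts is where $T>1$ is essential.

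\medskip\noindent\textit{Step 2: the tree.}
When $g_\sigma$ is defined, let $J_\sigma(\beta)$ consist of the value and the first two derivatives of $\beta\mapsto g_\sigma(2^{-\beta})+w^\sigma(2^{-\beta})$. When $(\beta,J_\sigma(\beta))\in\mathcal O$, put $t(\sigma)=\Psi(\beta,J_\sigma(\beta))$. For $\sigma$ of level $k$, put
\begin{gather*}
\psi(n)=\sum_{i=0}^\nu(-n\ln2)^i\,\frac{\partial\Psi}{\partial y_i}\bigl(\beta,J_{\sigma|(k-2)}(\beta)\bigr),\\
\Lambda_k(v_1,v_2)=2^{\ell_k}x^{n_k}\bigl(\psi(n_k)v_1+\psi(n_k+1)xv_2\bigr),
\end{gather*}
provided that $t(\sigma|(k-2))$ is defined. For large $n$, $\abs{\psi(n)}$ lies between two positive multiples of $n^\nu$, and $\psi(n+1)/\psi(n)=1+O(1/n)$. If $d=1$, all these numbers are real. If $d=2$, then $\im x$ is bounded away from $0$. Hence there is a fixed $A$ such that $\Lambda_k\colon\R^2\to\R^d$ has size $R_k$ for all large $k$.

Consider the case $\sigma=\Omega_{m_k}$. By Cauchy's estimate on discs of radius $1/m_k$ in the $\beta$-plane, the error in Lemma~\ref{approx} and its first two derivatives are $O(k^4\abs{x}^{m_k})$. The $i$th pair of terms of $w(x)$ and its first two derivatives are $O(i^4R_i)$. Therefore $t(\sigma)$ is defined for large $k$, and
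\begin{equation}\label{close}
J_\sigma(\beta)-J(\beta)=O(k^4R_{k+1}),\qquad t(\sigma)-\cQ(\beta)=O(k^4R_{k+1}).
\end{equation}
Moreover, up to $O(k^4\abs{x}^{m_{k-1}})$, the difference $J_\sigma-J_{\sigma|(k-1)}$ consists of the value and the first two $\beta$-derivatives of $2^{\ell_k}x^{n_k}(v_1+xv_2)$, where $(v_1,v_2)=P_k(\sigma^{(k)})$. On the segment from $J_{\sigma|(k-1)}$ to $J_\sigma$, the differential of $\Psi$ differs from its value at $J_{\sigma|(k-2)}$ by $O(k^4R_{k-1})$. Hence
\[
t(\sigma)-t(\sigma|(k-1))-\Lambda_kP_k(\sigma^{(k)})
=O\bigl(k^8R_{k-1}R_k+k^4\abs{x}^{m_{k-1}}\bigr)=o(k^{-3}R_{k+1}).
\]

Now fix $k_0$ large, independently of $\beta\in B$. Define $\cT_\beta$ as follows. Its only string of level $k_0$ is $\Omega_{m_{k_0}}$. A string $\sigma$ of level $k>k_0$ belongs to $\cT_\beta$ if $\sigma|(k-1)$ does, $t(\sigma)$ is defined, and \eqref{step} holds. We have just shown that $\Omega_{m_k}\in\cT_\beta$ for all $k\ge k_0$. Theorem~\ref{tree} applies to $\cT_\beta$, truncated at any level $K>k_0$. Since the defining inequalities are strict, $\cT_\beta$ is recursively enumerable, uniformly in rational $\beta\in B$.

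\medskip\noindent\textit{Step 3: the lower bound.}
Let $n$ be large, and put $s=(\beta_0,\cQ(\beta_0))_n$. From $s$ we compute rational points $\beta\in B$ and $y\in\R^d$ within $O(2^{-n})$ of $\beta_0$ and $\cQ(\beta_0)$. Let $K$ be least with $m_K\re\beta\ge n+\lceil n^{5/6}\rceil$. Then $K=O(\sqrt n)$ and $m_K=Tn+o(n)$. Also $K^4R_{K+1}\le2^{-n}$, by \eqref{scale}. Since $\cQ$ is Lipschitz on $B$, \eqref{close} shows that $\Omega_{m_K}$ belongs to
\[
Y_s=\{\sigma\in\cT_\beta:\sigma\text{ has level }K,\ \abs{t(\sigma)-y}<A_22^{-n}\},
\]
for a fixed integer $A_2$. This set is recursively enumerable, uniformly in $s$.

A ball of radius $A_22^{-n}$ is covered by $O((2^{-n}/R_{K+1})^d)$ balls of radius $R_{K+1}$. By Theorem~\ref{tree} and \eqref{ratio},
\[
\#Y_s=O(2^{m_K-dn})\prod_{k=k_0+1}^K\Bigl(1+2^{k(d\re\beta-1)+O(\sqrt k)}\Bigr).
\]
If $T>d$, the product is bounded. If $T\le d$, it is at most
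\[
2^{m_K(d/T-1)+O(K^{3/2})}=2^{(d-T)n+o(n)}.
\]
Thus $\#Y_s\le2^{m_K-L}$ for large $n$. Here $L=dn-A_3$, for a fixed integer $A_3$, in the first case, and $L=\lfloor T'n\rfloor$, for any fixed rational $T'<T$, in the second.

Both $m_K$ and $L$ can be computed from $s$. So a shortest program for $s$, followed by the position of $\Omega_{m_K}$ in the enumeration of $Y_s$ written in exactly $m_K-L$ bits, is a self-delimiting description of $\Omega_{m_K}$. By \eqref{omega},
\[
m_K-O(1)\le H(s)+m_K-L.
\]
This proves \eqref{pair}.

If one of $\beta_0$ and $\cQ(\beta_0)$ is computable and $z$ is the other, then $H(s)\le H(z_n)+O(1)$. This gives (i), (iii), and the lower bound in (ii).

\medskip\noindent\textit{Step 4: the upper bound in (ii).}
Here $d=2$. Suppose first that $\beta_0$ is computable. By \eqref{close} at $\beta_0$, from $\Omega_{m_K}$ and $n$ we can compute $\cQ(\beta_0)$ within $O(2^{-n})$. Hence $H(z_n)\le m_K+O(\log n)=Tn+o(n)$.

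For the other case we need the following observation:
\begin{equation}\label{nonconstant}
\text{$\cQ$ is not constant on any nonempty open set.}
\end{equation}
Indeed, we have $\cE=(\beta\cF)'$ and $\cS'=\beta\cE'$. So if $\cQ$ were constant on an open set, then $\cE$ would have the form $c_1+c_2/\beta$ there. By meromorphic continuation it would have this form for $\re\beta>1$ also. But $E(T)\to\infty$ as $T\uparrow1$, by Theorem~\ref{tadaki}~(iii) and monotone convergence.

Suppose now that $y=\cQ(\beta_0)$ is computable. By \eqref{nonconstant}, $\beta_0$ is a simple zero of $(\cQ-y)^{(i)}$ for some $i\ge0$. Fix a rational $T''>T$, and write $t_k(\beta)$ for $t(\Omega_{m_k})$ as a function of $\beta$. By \eqref{scale} and \eqref{close}, $t_k-\cQ=O(2^{-m_k/T''})$ on a disc about $\beta_0$. By Cauchy's estimate, the same bound holds for the $i$th derivative on a smaller rational disc containing $\beta_0$. We take this disc so small that $\abs{\beta-\beta_0}=O(|(\cQ-y)^{(i)}(\beta)|)$ on it.

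Given $\Omega_{m_k}$, search for a rational $\beta$ in this disc with $|(t_k-y)^{(i)}(\beta)|<A_42^{-m_k/T''}$, where $A_4$ is a large fixed integer. The search succeeds, and its result is within $O(2^{-m_k/T''})$ of $\beta_0$. Taking $k$ least with $m_k\ge T''n$, we get $H((\beta_0)_n)\le T''n+o(n)$. Since $T''>T$ is arbitrary, the proof is complete.\qed

\subsection{The proof of Theorem~\ref{universal}}

We may assume that $\ep<1$. Put $X=[2^{-1/T_1},2^{-1/T_2}]$. Choose a nondegenerate rational interval $I\subset X$, with left endpoint $2^{-\lambda}$, and a number $\delta>0$, such that $\lambda+\delta<1/(T_2-\ep)$.

For rational $\rho\in(2^{-1/T_2},1)$, let $\chi_I$ be the continuous function on $\abs{x}\le\rho$ which is $1$ on $I$, is $0$ on $\abs{x}=\rho$, and is harmonic elsewhere. The value $\chi_I(0)$ is positive and increases with $\rho$. For rational $\eta<1/4$ with $1/2+\eta<2^{-1/T_1}$, put
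\[
G=\{x:\abs{x}\le\rho,\ \abs{x-1/2}\ge\eta\},\qquad
\chi(x)=\frac{\ln(2/\abs{x-1/2})}{\ln(2/\eta)}.
\]
Then $\chi$ is harmonic and positive on $G$, and equals $1$ on the circle $\abs{x-1/2}=\eta$. As $\eta\to0$, it tends to $0$ uniformly on $X\cup\{0\}$. We can therefore fix $\rho$, and then $\eta$, so that
\begin{gather}
\log_2(1/\rho)+2\max_X\chi<\frac1{T_2}-\frac1{T_2+\ep},\label{choice1}\\
\log_2(1/\rho)+(2+\delta)\chi(0)<\delta\chi_I(0).\label{choice2}
\end{gather}
These choices do not involve any computer.

Let $V$ be an $\eta$-continuable optimal computer, and write $f_V(x)=\sum_ja_jx^j$. Since $G$ is disjoint from $\Gamma_\eta$, there is an integer $M$ with $\abs{f_V}<M$ on $G$. Let $\mathcal R$ be the recursively enumerable set of all $h\in\Q[x,(x-1/2)^{-1}]$ with $\max_G\abs{h}<M$. By Runge's theorem and symmetry about the real axis, $f_V$ is a uniform limit on $G$ of members of $\mathcal R$. Their Taylor coefficients at $0$ converge to those of $f_V$. For any given $k$, by adding small rational polynomials, we may therefore arrange that their first $k$ Taylor coefficients are exactly $a_0,\dots,a_{k-1}$.

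Suppose that $h\in\mathcal R$, that $j\le k$, and that $q=(f_V-h)/x^j$ is holomorphic at $0$. Since $\abs{x}\ge1/4$ on the inner boundary circle of $G$, the maximum principle gives
\begin{equation}\label{maxp}
\log_2\abs{q(x)}\le\log_2(2M)+k\bigl(\log_2(1/\rho)+2\chi(x)\bigr)\qquad(x\in G).
\end{equation}

\medskip\noindent\textit{The upper bound.}
From $\Omega_{k+m_*}$ we compute $a_0,\dots,a_{k-1}$, by Lemma~\ref{halting}. We then find $h\in\mathcal R$ with these initial coefficients. By \eqref{maxp} with $j=k$, and by \eqref{choice1}, we have $\abs{f_V-h}\le2M\,2^{-k/T'}$ on $X$, for some fixed $T'<T_2+\ep$. Take $k=T'n+O(1)$ so that this is at most $2^{-n-1}$. From $h$ and $n$ we compute a rational polynomial within $2^{-n-1}$ of $h$ on $X$. Thus $H_n(Z;T_1,T_2)\le T'n+O(\log n)$.

\medskip\noindent\textit{The lower bound.}
Let $g\in\Q[x]$ satisfy $\abs{f_V-g}\le2^{-n}$ on $X$, and put $k=\lfloor(n-2)/(\lambda+\delta)\rfloor$. Given $g$, $n$, and $k$, search for $h\in\mathcal R$ whose first $k$ Taylor coefficients are integers and which satisfies $\max_I\abs{h-g}<2^{1-n}$. The search succeeds. We claim that, for large $n$, these integers are $a_0,\dots,a_{k-1}$.

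Otherwise, let $j<k$ be the first index at which they differ. Then $q=(f_V-h)/x^j$ satisfies $\abs{q(0)}\ge1$. On $I$ we have $\abs{q}\le2^{2-n+\lambda k}\le2^{-\delta k}$. Together with \eqref{maxp}, this shows that
\[
\log_2\abs{q(x)}\le\log_2(2M)+k\bigl(\log_2(1/\rho)+(2+\delta)\chi(x)-\delta\chi_I(x)\bigr)
\]
holds on $I$ and on both boundary circles of $G$. By the maximum principle it holds at $x=0$. By \eqref{choice2}, this contradicts $\abs{q(0)}\ge1$ when $k$ is large. The claim follows.

From $a_0,\dots,a_{k-1}$ we can find all programs of $V$ of length less than $k$, and hence a string $s$ with $H_V(s)\ge k$. Since $V$ is optimal, $k-O(1)\le H(s)\le H(g)+O(\log n)$. Therefore $H(g)\ge(T_2-\ep)n$ for large $n$.\qed

\subsection{The proof of Theorem~\ref{heat}}

Since $U$ was arbitrary, we work with $U$. We first recall a counting estimate which goes back to Solovay (see \cite{CNSS11,DH10}). There is $c\in\N$ such that, for all large $n$,
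\begin{equation}\label{supply}
\#\{p\in\Dom U:n-c<\abs{p}\le n\}\ge2^n/n^3.
\end{equation}
Indeed, for a suitable constant $c'$, a shortest program for $n$ followed by $n-H(n)-c'$ arbitrary bits yields a description of those bits of length at most $n$. So there are at least $2^{n-H(n)-c'}$ programs of length at most $n$. By the coding theorem, the number of programs of length at most $n-c$ is $O\bigl(2^{n-H(n)}\sum_{i\ge c}(i+1)^22^{-i}\bigr)$. Taking $c$ large and using $H(n)\le2\log_2n+O(1)$, we obtain \eqref{supply}.

Put $x=2^{-1/T}>1/2$, and fix an integer $t_0\ge1$ with $e^{2/t_0}<2x$. Let $v=\gamma T^2/\ln2$, and choose $\gamma_0$ so that $\gamma\ge\gamma_0$ implies $\sqrt v\ge t_0+c+3$. By \eqref{variance}, we have to make the variance of the program length, for the weights $x^{\abs{p}}$, tend to $v$.

We first construct a recursive sequence $q_1,q_2,\dotsc$ of distinct programs, which need not exhaust $\Dom U$. Let $Z_k$, $E_k$, and $v_k$ be the total weight, mean length, and variance of $q_1,\dots,q_k$. Write $\abs{q_{k+1}}=E_k+t_k$ and $h_k=x^{\abs{q_{k+1}}}/Z_{k+1}$. Then
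\begin{equation}\label{recursion}
E_{k+1}=E_k+h_kt_k,\qquad v_{k+1}=v_k+h_k\bigl((1-h_k)t_k^2-v_k\bigr).
\end{equation}

Let $q_1$ be a sufficiently long program, and put $L_k=\ln(Z_k/Z_1)$. We choose $q_{k+1}$ to be an unused program with $t_k\in[r_k,r_k+c+2]$, where $r_k$ is defined as follows.
\begin{itemize}
\item If $v=\infty$, then $r_k=t_0+L_k$.
\item If $v<\infty$, compute a rational approximation to $v_k-v$ within $1/k$. If it is negative, then $r_k=\sqrt v+1$. Otherwise $r_k=\sqrt v-c-3$.
\end{itemize}
In either case we can compute an integer $n$ such that all lengths in $(n-c,n]$ are allowed, and we search among those lengths.

We check by induction that the search succeeds. Since $t_i\ge t_0$ for $i<k$, the mean increases, and every later program is longer than $q_1$. So $h_i\le1/2$. As $L_{i+1}-L_i=-\ln(1-h_i)$, we get
\[
(L_{i+1}-L_i)/2\le h_i\le L_{i+1}-L_i.
\]
It follows that $E_k\ge t_0L_k/2$, and so $Z_k\le e^{2E_k/t_0}$. Since $n\ge E_k\ge\abs{q_1}$, the number of used programs of length at most $n$ is at most
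\[
Z_kx^{-n}\le(e^{2/t_0}/x)^n<2^n/n^3.
\]
By \eqref{supply}, an unused program of an allowed length exists.

The same inequalities give $t_k=O(1+L_k)$ and $E_k=O(1+L_k^2)$. Since the lengths $\abs{q_k}$ are unbounded, $Z_k\to\infty$. Hence $h_k\to0$ and $\sum_kh_k=\infty$.

If $v=\infty$, then $t_k\to\infty$, and \eqref{recursion} gives $v_k\to\infty$. If $v<\infty$, then $v_k$ is bounded by \eqref{recursion}, so $v_{k+1}-v_k\to0$. For large $k$, the variance rises by at least $h_k$ when $v_k<v-1/k$, and falls by at least $h_k$ when $v_k>v+1/k$. Hence $v_k\to v$ in this case also.

It remains to insert the other programs. Let $p_1,p_2,\dotsc$ be any recursive enumeration of $\Dom U$. Choose a recursive, nondecreasing, unbounded function $i(k)\le\sqrt{Z_k}$. Interleave the two sequences, omitting repetitions, so that every initial segment has the form $\{q_1,\dots,q_k\}\cup\{p_1,\dots,p_i\}$ with $i\le i(k)$, and so that every $p_i$ eventually appears. For $j=0,1,2$, the extra programs change $\sum_p(\abs{p}-E_k)^jx^{\abs{p}}$ by $O(\sqrt{Z_k}\,(1+E_k^2))=o(Z_k)$. The variance of such a segment is therefore $v_k(1+o(1))+o(1)$, which tends to $v$.\qed

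\section{Some properties of the sufficient conditions}

We first show that the condition that $\cQ(\beta)$ be computable is met densely, as it is below the transition \cite{T09}.

\begin{theorem}
Let $V$ be the computer of Theorem~\ref{main}, and let $\cQ$ be one of the quantities \eqref{quantities}. The set of $T>1$ with $\cQ(1/T)$ computable is dense in $(1,\infty)$. The set of $\beta$ such that $\cQ(\beta)$ is computable and
\[
\lim_{n\to\infty}\frac{H(\beta_n)}{n}=\frac1{\re\beta}
\]
is dense in the rectangle $1/2<\re\beta<1$, $\abs{\im\beta}<\pi/\ln2$.
\end{theorem}

\begin{proof}
The zeros of $\cZ$ are isolated. Away from them, $\cQ$ is locally a nonconstant holomorphic function, by \eqref{nonconstant}. So it maps small discs to open sets, and it maps open subintervals of $(0,1)$ to nondegenerate real intervals. These images contain computable numbers. The second assertion now follows from Theorem~\ref{main}~(ii).
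\end{proof}

Finally, we show that the choice of a particular computer in Theorem~\ref{main} is necessary. For the same reason, the interval in Theorem~\ref{universal} cannot be replaced by a point, even if one asks only for a positive compression rate.

\begin{theorem}\label{zero}
For every $\eta\in(0,1)$ and every computable $T>1$, there is an $\eta$-continuable optimal computer with $Z(T)=0$.
\end{theorem}

\begin{proof}
We may assume that $\eta$ is rational. Put $x_0=2^{-1/T}$ and $c=(N,0,0,\dotsc)$ with $N\in\N$. Choose a recursive sequence $e_j\in\N$ with $\abs{e_j-\tilde c_j}\le1$. By Lemma~\ref{smooth}, $\sum_je_jx^j$ continues to $\{\abs{x}<1\}\setminus\Gamma_\eta$. Its value at $x_0$ is a computable number $-y_0$, and
\[
-y_0\le-N\sum_{j<0}\varphi(j)(2x_0)^j+\frac1{1-x_0}.
\]
Take $N$ so large that $y_0>0$.

Recursively choose $e_j'\in\N$ with $y_j-2<e_j'<y_j$, and put $y_{j+1}=(y_j-e_j')/x_0\in(0,4)$. Then $(e_j')$ is bounded, and $\sum_je_j'x_0^j=y_0$. Since $\norm{e+e'}<\infty$, for large $r$ there is a computer $W$ with $f_W(x)=x^r\sum_j(e_j+e_j')x^j$. It is $\eta$-continuable, and $f_W(x_0)=0$.

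Let $V$ be the computer of Section~\ref{construction}. The composition of $V$ and $W$, in the sense of \cite{T09b}, maps $pq$ to $V(p)$ for $p\in\Dom V$ and $q\in\Dom W$. It is optimal, and its power series is $f_Vf_W$.
\end{proof}

\end{document}
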